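# A Time–Memory Tradeoff for Black-Box Samplers of Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The InferX sampler of Hur, Nori, Rajamani and Samuel records every value drawn in the previous run of a probabilistic program. This record can be far larger than the program's own state. We ask how much of it an efficient sampler must keep.

We consider programs that toss $T$ fair coins and satisfy their observation with probability $Z$. A sampler is given one satisfying run. It may inspect, save and resume program states, but it may not read the program text. We construct programs, containing lookup tables of size polynomial in $T$ and $1/Z$, whose return value InferX samples approximately in time polynomial in $T$. On these programs, the best sampler with $T-j$ bits of memory takes $\min(2^j,1/Z)$ steps, up to factors polynomial in $T$. In this worst-case sense, each forgotten bit doubles the cost until nothing is gained over rejection sampling. InferX with a shortened list attains the bound $2^j$.

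We also study an ordinary counting model, for samplers that only rerun the program. There, carrying $\alpha T$ bits between runs allows the posterior on traces to be explored at rate $Z^{1-\alpha+o(1)}$ and no faster.

## 1 Introduction

Samplers for probabilistic programs often work by modifying an earlier run. Hur et al. [10] showed that it is easy to do this incorrectly when a variable is sampled more than once. Their algorithm, InferX, keeps for each variable the list of all values that it received. For a loop that samples one variable eleven times, they argue that all eleven values must be recorded.

A program with a few variables and a long loop runs in very little space, yet the list grows with the length of the run. Correctness alone does not force this cost, since rejection sampling remembers nothing. The list is there to make sampling faster than rejection.

In this paper, we ask whether the same speed is possible with a smaller record. A sampler might keep part of the list, a compressed list, or the seeds that generated it. It might save intermediate program states, as particle methods do. It might also recompute old values when it needs them.

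We show that, in the worst case, no such method improves on simply shortening the list, as long as the program is used as a black box. Theorem 4.2 determines the cost of sampling from a family of programs at every memory size up to $T$ bits, within factors polynomial in the number $T$ of coin tosses. In particular, polynomial time can require $T-O(\log T)$ bits even when the program's state has only $O(\log^2T)$ bits.

The difficulty in the proof is that each interaction with the program is short. No single step exhibits a whole run, and a sampler can interleave many partial runs. Our main idea is to show that progress requires some time interval in which the sampler supplies almost a whole trace without having learned it in that interval.

These programs are designed to be hard, and the bound concerns the first sample. Theorem 5.1 complements it with a simple counting model, where a restricted class of samplers stays slow after any amount of warm-up.

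## 2 Overview

We call the sequence of coins tossed in a run its *trace*. A trace *passes* if it satisfies the observation.

**Example 1 (counts).** The following program compares $B$ blocks of $N$ coins with a data array `z`.

```
1: ok = true;
2: for i = 1 to B do {
3:   count = 0;
4:   for l = 1 to N do {
5:     c ~ Bernoulli(0.5);
6:     if (c == z[i][l]) then count = count + 1; }
7:   ok = ok && (count == N/2); }
8: observe(ok);
9: return c;
```

A random trace passes with probability about $N^{-B/2}$. Given a passing trace, InferX soon finds another by flipping one agreeing and one disagreeing coin in a block. If it remembers only half of the blocks, the others must pass by luck. We show in Section 5 that no other encoding of the same size does substantially better.

**Example 2 (hidden path).** The next program uses constant tables `next` and `good`, and a constant bit `b`.

```
1: toss log L coins; let t be the number whose Gray code they spell;
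2: a = 0;
3: for i = 0 to n-1 do {
4:   c ~ Bernoulli(0.5);
5:   a = next[t][i][a][c]; }
6: p = good[t][a];
7: observe(p);
8: return (p && b && t >= L/2);
```

The tables hide a path $x_0,\dots,x_{L-1}$ in $\{0,1\}^n$. It starts at zero, changes at most one bit per step, and is completely refreshed every $n$ steps. The loop hashes the coins, and the run passes if the hash matches that of $x_t$. Hash values are stored under random names, so the state reveals almost nothing.

The posterior of `t` is uniform. A sampler must therefore learn `b`, which requires a passing run with $t\ge L/2$. InferX finds one by walking along the path. A sampler that forgets $j$ coins must guess them again at each step.

**Lower bound.** We divide an execution into dyadic time intervals. Suppose that, within one interval, a sampler runs the program from the start on a point far beyond all the points it has run there so far. It must then have carried that point into the interval, which its memory does not allow. So the points run in an interval have no large gaps.

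An interval can get further along the path than its two halves only through runs that cross its midpoint. Each such run needs a saved state, and few states fit in memory. Doubling the time therefore adds only a fixed amount of progress.

## 3 Probabilistic Programs and Samplers

All logarithms are to base 2.

**Programs.** A *coin program* is a program in the language Prob of [10], with arrays, whose only probabilistic assignment is `c ~ Bernoulli(0.5)`. It executes this assignment exactly $T$ times and then one observe statement. We write $Z>0$ for the fraction of traces that pass. The posterior is uniform on these traces, and the meaning of the program is the resulting distribution of its return value.

A *state* consists of the program counter and the mutable variables, encoded as a string of fixed length. Constant tables belong to the program text. The program answers two kinds of *query*.

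- $\mathsf{step}(\sigma,c)$ returns the state that follows $\sigma$ when the next coin is $c$.
- $\mathsf{test}(\sigma)$, for a state after the last coin, returns *fail* if the observation is false, and the return value otherwise.

Any other query, including one on a string that is not a state, is answered by $\bot$. A complete run costs $T+1$ queries.

**Samplers.** A *configuration* of an *$m$-bit sampler* is a string in $\{0,1\}^m$ together with a pending query. When the answer arrives, the sampler either halts with an output or moves to a new configuration. It chooses at random, by an arbitrary fixed rule that depends only on the configuration and the answer. Neither this rule nor the initial configuration depends on which program of a family is being sampled.

Computation, fresh randomness and the state being executed are thus free. Everything else that is retained, including seeds, counters and saved states, counts towards $m$. The model covers Metropolis–Hastings (MH) on traces and particle methods that copy and resume executions.

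For a family $\mathcal F$ of programs, consider the $m$-bit samplers whose output is within total variation distance $1/10$ of the meaning of every program in $\mathcal F$. We write $Q_{\mathcal F}(m)$ for the infimum, over these samplers, of the worst-case expected number of queries.

## 4 Algorithm and Lower Bound

When InferX has no previous value for a draw, it can take a fresh one from the prior. Algorithm 1 applies this rule on purpose to the last $j$ coins.

```
Algorithm 1  InferX_j
1: list := the first T-j coins of a passing trace; ret := its return value
2: repeat
3:   draw a set F of positions in {1,...,T}
4:   run the program, where coin i is
        list[i], flipped if i is in F,   when i <= T-j
        a fresh fair coin,               when i >  T-j
5:   if the run passes then
        flip the entries of list in F; ret := the value returned
6:   emit ret
```

We use two rules for line 3. Under *independent flips*, each position enters $F$ independently with probability $1/T$. For $j=0$ this is InferX with a symmetric proposal. Under *pair flips*, $F=\{i,i'\}$ for independent uniform positions $i,i'$. This version uses $T-j+O(\log T)$ bits in total when the return value is a bit.

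**Proposition 4.1.** *For every coin program and either flip rule, the accepted traces of $\mathrm{InferX}_j$, repeated on rejection, form a Markov chain that is reversible for the posterior. Its spectral gap is at least $2^{-j}$ times that of $\mathrm{InferX}_0$.*

We now define the programs of Example 2 precisely. Fix $n$ and $1\le k\le n/2$. Let $L$ be the least power of two with $L\ge10n^2$, and put $T=n+\log L$. A program is specified by a bit $b$ and the following *secrets*.

1. Bits $r_1,\dots,r_{L-1}$. Put $x_0=0\in\mathbb F_2^n$, and obtain $x_t$ from $x_{t-1}$ by overwriting coordinate $1+(t\bmod n)$ with $r_t$.
2. A matrix $H\in\mathbb F_2^{2k\times n}$ with columns $H_1,\dots,H_n$. Its first $k$ rows form the matrix $G$.
3. Injections $\lambda_{t,i}:\mathbb F_2^{2k}\to\{0,1\}^{6k}$, for $0\le t<L$ and $1\le i\le n$. Their values are called *names*.

The first $\log L$ coins are stored openly and read as the reflected Gray code of an *index* $t$. This leads to a state $(t,0)$ with a fixed encoding, which represents the zero vector. For $i\ge1$, the state $(t,i,\lambda_{t,i}(v))$ represents $v$. A step with coin $c$ moves from level $i$ to level $i+1$ and adds $cH_{i+1}$ to the represented vector.

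A test at level $n$ passes if the first $k$ coordinates of the vector equal $Gx_t$. It then returns $b$ if $t\ge L/2$, and $0$ otherwise.

Let $\mathcal F_{n,k}$ consist of these programs with $G$ of rank $k$. Each has $Z=2^{-k}$ and states of $6k+O(\log T)$ bits. The all-zero trace passes in all of them.

**Theorem 4.2.** *Let $n$ be sufficiently large, let $1\le k\le n/2$, and put $\mathcal F=\mathcal F_{n,k}$. For every integer $0\le j\le T$,*
$$(10T)^{-7}\min(2^j,1/Z)\ \le\ Q_{\mathcal F}(T-j)\ \le\ T^{O(1)}\min(2^j,1/Z).$$
*With either flip rule, $\mathrm{InferX}_j$, started from the zero trace and stopped at a suitable geometric time, attains error $1/10$ on $\mathcal F$ in $O(2^jT^7)$ expected runs.*

For $k=\lceil\log^2n\rceil$, this gives the example in the introduction. For $k=\lceil\sqrt n\,\rceil$, InferX is polynomial, while every sampler with $T-\sqrt T$ bits needs $2^{\Omega(\sqrt T)}$ queries.

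The tables have size $T^{O(1)}2^{O(k)}$ only because of the names. A sampler that never inspects or saves states behaves identically when the names are removed. For such samplers, the lower bound holds for programs of polynomial size.

## 5 Evaluation

We evaluate the cost of forgetting on Example 1 analytically. Write coins and data as signs, and put $T=BN$. A trace $x$ passes for data $z$ if $\langle x_i,z_i\rangle=0$ in every block $i$. Hence $Z=\big(\binom N{N/2}2^{-N}\big)^B$.

The states of this program reveal $z$, so we now consider samplers that only run it from the start and see the outcome. We allow unlimited memory during a run and count only the $m$ bits carried into it. The next trace is then drawn from one of $2^m$ distributions $\nu_s$ that do not depend on $z$. The choice of $s$ may depend on $z$ and on the entire history.

**Theorem 5.1.** *Fix $0\le\alpha<1$ and $\varepsilon>0$. Let $N$ be a sufficiently large power of two, and let $B\ge1$.*

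*(a) Take any family of at most $2^{\alpha T}$ distributions $\nu_s$ on traces. For at least $9/10$ of all $z$, there is a set $U_z$ of passing traces, of posterior probability at least $9/10$, such that*
$$\nu_s(U_z)\le Z^{1-\alpha-\varepsilon}\qquad\text{for every }s.$$

*(b) For every $z$ and every integer $0\le a\le B$, Algorithm 1 with independent flips and a list of $aN$ coins has spectral gap at least $Z^{1-a/B}N/(16T^2)$.*

By (a), each run enters the bulk of the posterior with probability at most $Z^{1-\alpha-\varepsilon}$, whatever preprocessing came before. For an MH chain with proposals from the family, testing on a subset of $U_z$ of posterior probability $1/2$ bounds the spectral gap by $2Z^{1-\alpha-\varepsilon}$.

Part (b), with $a=\lfloor\alpha B\rfloor$, matches this exponent as $N,B\to\infty$, since then $T=Z^{-o(1)}$. These statements concern the posterior on traces. A particular return expression may be easier to sample.

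## 6 Related work

Samplers that reuse values record the trace, either by address [19] or in lists [10]. Particle methods keep suspended executions [20]. Drawing some variables afresh in each run is the idea behind likelihood-free and pseudo-marginal MCMC [11, 2], and Algorithm 1 is an instance of it. Proposition 4.1 is a routine comparison in the style of Peskun [14].

Correlated and block pseudo-marginal methods [6, 18] show that retaining auxiliary randomness speeds up particular algorithms. They do not give lower bounds over all ways of retaining it. Draper and Saad [7] prove space lower bounds for sampling from given distributions with little wasted entropy, which is a different problem. We know of no earlier time–memory lower bound for black-box inference in probabilistic programs.

Memory lower bounds are known for learning [16] and for convex optimization and feasibility [12, 21]. The closest work technically concerns memory-hard functions in the random oracle model [8, 9, 1]. We take from it the principle that using a random label before obtaining it must be paid for in memory. Its standard accounting loses about $\log q$ bits per stored label against an algorithm making $q$ queries. We use such accounting only to limit the number of saved states. The trace is charged as a whole, which makes Theorem 4.2 accurate to $O(\log T)$ bits even at exponential running times.

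Random names and the proof of Lemma B.3 follow Shoup [17]. Random paths with a clock were used by Zhang [22] for local search. Counting what crosses the midpoints of dyadic intervals is in the spirit of Pătraşcu and Demaine [13].

Theorem 5.1 rests on an anti-concentration theorem of Rao and Yehudayoff [15] for one inner product. We extend it to many blocks with a conditioning scheme familiar from direct-sum theorems [3]. Earlier anti-concentration bounds of this kind are due to Chakrabarti and Regev [5].

## 7 Summary

We have asked whether the lists kept by InferX can be replaced by something smaller. For black-box samplers given one passing run, the worst-case price of saving $j$ bits is $\min(2^j,1/Z)$, up to polynomial factors. Compression, seeds, saved states and recomputation do not reduce it. On a counting model, samplers that only rerun the program obey the gentler law $Z^{-(1-\alpha)+o(1)}$. Neither bound applies to methods that analyze the program text.

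## A Correctness and Cost of Algorithm 1

### A.1 Proof of Proposition 4.1

In the analysis, we regard the whole accepted trace as the state of the chain. A proposal adds to it a vector $\xi\in\mathbb F_2^T$ that is independent of the trace. The first $T-j$ coordinates of $\xi$ indicate $F$, and the others are uniform. This proposal is symmetric, so accepting exactly the passing traces is reversible for the posterior.

Let $\mu_j$ be the law of $\xi$. Then
$$\mu_j(\xi)=2^{-j}\sum_{\xi'}\mu_0(\xi')\ge2^{-j}\mu_0(\xi),$$
where $\xi'$ ranges over the vectors that agree with $\xi$ in the first $T-j$ coordinates. The same inequality holds for the Dirichlet forms, and so for the spectral gaps. ∎

### A.2 Upper bounds in Theorem 4.2

Write $g(t)$ for the Gray code of $t$. The trace $(g(t),u)$ passes exactly when $Gu=Gx_t$. From such a trace, the increment $\xi=(\xi',\xi'')$ leads to a passing trace of index $t'$ exactly when
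$$\xi'=g(t)+g(t'),\qquad G\xi''=G(x_t+x_{t'}).$$
This condition is symmetric in $t,t'$ and does not involve $u$. The indices therefore form a symmetric Markov chain. The uniform distribution is stationary for it, and is also the posterior of $t$.

The vector $(g(t)+g(t+1),\,x_t+x_{t+1})$ has weight one or two. Both flip rules give each set of one or two positions probability at least $1/(4T^2)$. So the chain moves from $t$ to $t+1$ with probability at least $\theta=2^{-j}/(4T^2)$.

For a function $f$ of the index, put $D=\sum_t(f(t+1)-f(t))^2$. Its variance is at most $LD$ by Cauchy–Schwarz, and its Dirichlet form is at least $\theta D/L$. The spectral gap is therefore at least $\gamma=\theta/L^2$.

Before each iteration, stop with probability $p=\gamma/(5\sqrt L)$ and output `ret`. An eigenvalue $\rho\le1-\gamma$ of the chain becomes $p/(1-(1-p)\rho)\in(0,p/\gamma]$ for the stopped chain. The final index is thus within total variation distance $\frac12\sqrt L\,p/\gamma=1/10$ of uniform. The return value is a function of the index, and the expected number of runs is at most $1/p=O(2^jT^7)$.

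To fit in $T-j$ bits, use pair flips with parameter $j'=j+O(\log T)$ if $j'\le k$. Otherwise use rejection sampling. It takes $2^k$ expected runs and needs no memory beyond the pending query. ∎

## B Proof of the Lower Bound in Theorem 4.2

Fix a sampler with $m=T-j$ bits, and fix $b$. Choose $r$, $H$ and the injections independently and uniformly, with no condition on the rank of $G$. For $t\ge n$, the point $x_t$ is a rearrangement of $r_{t-n+1},\dots,r_t$. It is therefore uniform and independent of $x_0,\dots,x_{t-n}$.

We study the first $q$ queries, where $q$ is a power of two. In the lemmas we assume $q\le2^k$ and $L\le2^k$, and we put $\eta=2^{1-3k}$.

### B.1 Imports, visits and leaps

A query is *legal, of index $t$*, if it is a step on a state of index $t$ at a level $0\le i<n$, or a test on such a state at level $n$. A step on $(t,0)$ is a *root*. There are $2L$ possible roots.

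For an interval $J$ of query times, we make the following definitions.

- A state is *reached in $J$* once it is the answer to a root in $J$, or to a step in $J$ on a state already reached in $J$. Its *spelling* is the sequence of coins, from the root on, along which it is first reached.
- An *import in $J$* is a legal query in $J$, other than a root, whose state is not the answer to an earlier query in $J$.
- A *visit to $t$ in $J$* is a passing test of index $t$ in $J$ on a state already reached in $J$.
- A *leap in $J$* is a visit in $J$ to some $t\ge n$ such that all earlier visits in $J$ are to indices at most $t-n$.

**Lemma B.1.** *If a passing test of index $t$ in $J$ is not a visit in $J$, then $J$ contains an import of index $t$ at or before that test.*

*Proof.* Take the first legal query of index $t$ in $J$ that is not a root and whose state has not been reached. All earlier steps of index $t$ in $J$ are roots or act on reached states, so their answers are reached. This query is therefore an import. ∎

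**Lemma B.2.** *Start the sampler from a fixed configuration and let it make at most $q$ queries. The probability that this execution has imports of at least $a$ different indices is at most $\eta^a$. This remains true if legal tests are answered by any rule that depends only on the index, the represented vector, and $(r,H,b)$.*

*Proof.* Fix $r$ and $H$, and expose the injections only as the queries require. At each level $(t,i)$, at most $q$ strings are exposed, either as names of known vectors or as invalid. Given the past, any other string is a name with probability at most
$$2^{2k}/(2^{6k}-q)\le2^{1-4k}.$$
The first import of each index is a successful guess of this kind. The probability of $a$ successes is at most $\binom qa2^{(1-4k)a}\le\eta^a$. ∎

Call the execution *regular* if $[1,q]$ contains no import and, in every subinterval, every visit to an index $t$ has spelling $x_t$.

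**Lemma B.3.** *The execution is irregular with probability at most $\eta+q^22^{-2k}+q2^{-k}$.*

*Proof.* Fix $r$. Consider an ideal oracle that does not use $H$. It gives a name to a pair $(t,u)$, where $u$ is a nonempty sequence of coins, when a step first produces that pair. The name is uniform among the strings not yet issued or refused at level $(t,|u|)$. The oracle refuses, with $\bot$, every name it has not issued. It passes a test on $(t,u)$ exactly when $u=x_t$.

For fixed $H$, expose the real injections lazily. A newly encountered vector receives a name with exactly the distribution above. The two executions can therefore be coupled to agree until one of the following happens:

1. a queried string that has not been issued is a real name;
2. two distinct sequences $u,u'$ produced at one level satisfy $Hu=Hu'$, after padding with zeros;
3. a tested pair $(t,u)$ with $u\ne x_t$ satisfies $Gu=Gx_t$.

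The first event has probability at most $\eta$ by Lemma B.2. The ideal execution is independent of $H$. In it, the second and third events therefore have probabilities at most $q^22^{-2k}$ and $q2^{-k}$.

If the executions agree, every legal query other than a root uses an issued name. Each issued state has only one possible spelling, and this spelling is $x_t$ whenever its test passes. The execution is then regular. ∎

### B.2 The memory bound

We use the following observation twice. For fixed secrets, the configurations form a time-homogeneous Markov chain. Let $\tau$ be a stopping time at which the configuration lies in a set $\Gamma$. Let $E$ be an event determined by the secrets and the execution from $\tau$ onwards. Apply the Markov property, bound the probability of each configuration by one, and average over the secrets. This gives
$$\Pr[E]\le\sum_{\chi\in\Gamma}\Pr[E\text{ holds for the execution started from }\chi].\tag{1}$$
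On the right, the secrets have their original distribution.

**Lemma B.4.** *Let $R=\lceil4n/k\rceil$. With probability at least $1-2^{-n}$, every subinterval of $[1,q]$ has imports of fewer than $R$ indices.*

*Proof.* It suffices to consider the $q\le2^n$ intervals $[\tau,q]$. For large $n$, there are at most $2^{2n}$ memory contents and $2^{4n}$ possible queries. By (1) and Lemma B.2, the probability of failure is at most
$$2^{7n}\eta^R\le2^{7n-2kR}\le2^{-n}.\qquad∎$$

**Lemma B.5.** *For each fixed interval $J\subseteq[1,q]$, the probability that the execution is regular and has a leap in $J$ is at most $4L^2|J|\,2^{m-n}$.*

*Proof.* Discard the part of $J$ before its first root. This changes neither the visits in $J$ nor their spellings. At that root, the configuration is one of at most $2L\cdot2^m$ possibilities.

By (1) and a union bound over $t$, it suffices to prove the following for each such configuration $\chi$ and each $t\ge n$:

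> With probability at most $2|J|2^{-n}$, the first $|J|$ queries from $\chi$ contain a leap to $t$ with spelling $x_t$.

Fix a set $M$ of indices and vectors $y=(y_{t'})_{t'\in M}$ in $\mathbb F_2^k$. Define a *simulated execution* of $|J|$ queries from $\chi$, using the same sampler randomness. It answers all queries truthfully, except for legal tests of an index $t'>t-n$. For these, it uses $y_{t'}$ in place of $Gx_{t'}$ if $t'\in M$, and answers *fail* if $t'\notin M$.

Let $E_{M,y}$ be the event that the simulated execution

1. has an import of every index in $M$, and
2. tests a reached state of index $t$ with spelling $x_t$.

The simulation depends on $r$ only through $x_0,\dots,x_{t-n}$, so it is independent of $x_t$. Given the simulation, condition 2 has probability at most $|J|2^{-n}$. Condition 1 has probability at most $\eta^{|M|}$ by Lemma B.2. Hence
$$\Pr[E_{M,y}]\le\eta^{|M|}\,|J|\,2^{-n}.$$

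Now suppose that the true execution from $\chi$ has a leap to $t$ with spelling $x_t$. Let $M$ be the set of indices imported before the leap, and put $y_{t'}=Gx_{t'}$. An earlier passing test of an index $t'>t-n$ is not a visit, by the definition of a leap. By Lemma B.1, its index lies in $M$.

The simulation for this $(M,y)$ therefore answers every query before the leap truthfully. So it makes the leap query too, and $E_{M,y}$ occurs.

There are at most $(L2^k)^a$ pairs $(M,y)$ with $|M|=a$, and $L2^k\eta\le2^{1-k}\le1/2$. The required probability is thus at most
$$|J|2^{-n}\sum_{a\ge0}(L2^k\eta)^a\le2|J|2^{-n}.\qquad∎$$

### B.3 Progress along the path

The *dyadic intervals* are $[1,q]$, its two halves, their halves, and so on.

**Lemma B.6.** *Suppose that no dyadic interval contains a leap, and that each has imports of fewer than $R$ indices. Then every visit in a dyadic interval of length $2^e$ is to an index at most $eRn$.*

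*Proof.* We use induction on $e$. An interval of length one contains no visit.

Let $J$ have halves $J_1,J_2$ of length $2^{e-1}$, and put $t_0=(e-1)Rn$. Consider a visit in $J$ to an index $t>t_0$. It cannot occur during $J_1$, since it would then be a visit in $J_1$. So it occurs during $J_2$, and it is not a visit in $J_2$. By Lemma B.1, $J_2$ has an import of index $t$.

The indices above $t_0$ that are visited in $J$ can therefore be listed as $t_1<\dots<t_a$, with $a<R$. If $t_i-t_{i-1}\ge n$ for some $i\ge1$, then the first visit in $J$ to an index at least $t_i$ is a leap. So all these differences are less than $n$, and $t_a\le t_0+Rn$. ∎

### B.4 Conclusion

Call a passing test *far* if its index is at least $L/2$. Suppose that the sampler has error at most $1/10$ on $\mathcal F_{n,k}$, and consider any secrets with $G$ of rank $k$. The sampler outputs $1$ with probability at most $0.1$ when $b=0$, and at least $0.4$ when $b=1$. The two executions coincide until the first far test. Hence the execution with $b=0$ makes a far test with probability at least $0.3$.

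Put $W=\min(2^j,2^k)$. If $W<10^6n^7$, the claimed bound is less than $0.1$, and the previous paragraph proves it.

Otherwise, let $q$ be the largest power of two that is at most $10^{-6}n^{-7}W$. The assumptions $q\le2^k$ and $L\le2^k$ then hold.

In a regular execution, every passing test among the first $q$ queries is a visit in $[1,q]$, by Lemma B.1. Under the hypotheses of Lemma B.6, its index is at most
$$kRn\le(4n+k)n<L/2.$$
The dyadic intervals have total length at most $(k+1)q$, and $2^{m-n}=L2^{-j}$. By Lemmas B.3–B.5, the probability of a far test among the first $q$ queries is at most
$$\eta+q^22^{-2k}+q2^{-k}+2^{-n}+4(k+1)L^3q2^{-j}.$$
Since $L<20n^2$, the last term is at most $0.032$. The sum is at most $0.04$ for large $n$.

By Markov's inequality, for at least $60\%$ of the secrets this probability is at most $0.1$. The matrix $G$ has rank less than $k$ with probability at most $2^{k-n}$, so some of these secrets give a program in $\mathcal F_{n,k}$.

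On that program with $b=0$, the sampler makes more than $q$ queries with probability at least $0.3-0.1$. Its expected number of queries is at least $q/5\ge(10T)^{-7}W$. ∎

## C Proof of Theorem 5.1

We use the following result [15, Theorem 1].

> For all $\beta,\delta>0$ there is a constant $C$ with the following property. If $S\subseteq\{\pm1\}^N$ has size $2^{\beta N}$ and $Y$ is uniform on $S$, then $\max_c\Pr[\langle x,Y\rangle=c]\le C/\sqrt N$ for all but $2^{(1-\beta+\delta)N}$ vectors $x\in\{\pm1\}^N$.

We may assume $\alpha+\varepsilon<1$. Fix a negative power of two $\delta\le\varepsilon/8$, and take $N$ large in terms of $\delta$. We write $h$ for Shannon entropy and $I$ for mutual information.

**Lemma C.1.** *If $X,Y$ take values in $\{\pm1\}^N$ and $\langle X,Y\rangle=0$ almost surely, then*
$$I(X;Y)\ge\frac{\log N}2\left(\frac{h(X)+h(Y)}N-1-5\delta\right).$$

*Proof.* Let $\mu,\nu$ be the marginal laws. Let $a(x)$ be the largest multiple of $\delta$ in $[0,1]$ with $\mu(x)\le2^{-a(x)N}$. Define $b(y)$ from $\nu$ in the same way.

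Since $t\log(1/t)\le1$ on $[0,1]$, the positive part of $\log(1/\mu(X))-N$ has mean at most one. Hence $\mathbb E\,a(X)\ge h(X)/N-\delta-1/N$, and likewise for $b(Y)$.

Let $V$ be the set of orthogonal pairs $(x,y)$ with $a(x)+b(y)\ge1+2\delta$. As $a+b\le2$,
$$\Pr[(X,Y)\in V]\ge\frac{h(X)+h(Y)}N-1-4\delta-\frac2N.$$

Next we bound $(\mu\times\nu)(V)$. Fix values $a,b$ with $a+b\ge1+2\delta$. The restriction of $\nu$ to $\{b(y)=b\}$ has atoms at most $2^{-bN}$. It is therefore dominated by a mixture of uniform distributions on sets of size $2^{bN}$.

For each such set, the exceptional vectors of the quoted theorem that have $a(x)=a$ carry $\mu$-mass at most $2^{(1-b+\delta-a)N}\le2^{-\delta N}$. Summing over the boundedly many pairs $(a,b)$ gives $(\mu\times\nu)(V)\le C_\delta/\sqrt N$, where we take $C_\delta\ge1$.

By the data processing inequality,
$$I(X;Y)\ge\Pr[(X,Y)\in V]\,\log\frac{\sqrt N}{C_\delta}-1.$$
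The lemma follows for large $N$. ∎

**Lemma C.2.** *Let $\mathcal X,\mathcal Y\subseteq\{\pm1\}^T$ satisfy $|\mathcal X||\mathcal Y|\ge2^{(2-\alpha-\delta)T}$. The fraction $p$ of pairs in $\mathcal X\times\mathcal Y$ that are orthogonal in every block is at most $p_0=Z^{1-\alpha-7\delta}$.*

*Proof.* Assume $p>0$ and put $D=\log(1/p)$. Let $(X,Y)$ be uniform on these pairs. Then $h(X,Y)=\log(|\mathcal X||\mathcal Y|)-D$, and so $I(X;Y)\le D$.

Put $C_i=(X_{<i},Y_{>i})$, where subscripts refer to blocks. The chain rule gives
$$I(X;Y)=\sum_{i,i'}I(X_i;Y_{i'}\mid X_{<i},Y_{>i'})\ge\sum_iI(X_i;Y_i\mid C_i).$$
Since conditioning reduces entropy,
$$\sum_i\big(h(X_i\mid C_i)+h(Y_i\mid C_i)\big)\ge h(X\mid Y)+h(Y\mid X)\ge(2-\alpha-\delta)T-2D.$$

Apply Lemma C.1 to $(X_i,Y_i)$ given each value of $C_i$, then average and sum over $i$. This yields
$$D\left(1+\frac{\log N}N\right)\ge\frac{B\log N}2\,(1-\alpha-6\delta).$$
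Finally, $\binom N{N/2}2^{-N}\ge(2N)^{-1/2}$ gives $\log(1/Z)\le\frac B2\log(2N)$. For large $N$, we conclude that $D\ge(1-\alpha-7\delta)\log(1/Z)$. ∎

**Proof of part (a).** For each $s$ and each integer $0\le l<2T$, put
$$\mathcal X_{s,l}=\{x:2^{-l-1}<\nu_s(x)\le2^{-l}\}.$$
The traces outside these sets have total $\nu_s$-mass at most $2^{-T}$.

Let $\mathcal Y_{s,l}$ be the set of $z$ for which more than $p_0|\mathcal X_{s,l}|$ traces of $\mathcal X_{s,l}$ pass. By Lemma C.2, $|\mathcal X_{s,l}||\mathcal Y_{s,l}|<2^{(2-\alpha-\delta)T}$.

Obtain $U_z$ from the set of passing traces by deleting every $\mathcal X_{s,l}$ with $z\in\mathcal Y_{s,l}$. The probabilities within one set $\mathcal X_{s,l}$ differ by a factor of at most two. So for every $s$ and large $N$,
$$\nu_s(U_z)\le2p_0+2^{-T}\le3p_0\le Z^{1-\alpha-\varepsilon}.$$

For uniform $z$, the expected number of deleted traces is at most $2^{\alpha T}\cdot2T\cdot2^{(1-\alpha-\delta)T}$. There are $Z2^T$ passing traces, so the expected posterior mass deleted is at most $2T\,2^{-\delta T}/Z$. This is below $1/100$ for large $N$, because $\log(1/Z)\le T\log(2N)/(2N)$. Markov's inequality completes the proof. ∎

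**Proof of part (b).** Call the first $a$ blocks the head and the others the tail. A fresh tail passes with probability $Z'=Z^{1-a/B}$, and is then uniform among passing tails. Let $\Pi$ be the kernel that draws a uniform passing tail. If $a=0$, the spectral gap is $Z$, so assume $a\ge1$.

A *swap* flips one agreeing and one disagreeing coin in the same head block. Let $K$ be the kernel on passing heads that makes each swap with probability $1/(4T^2)$ and otherwise stays put.

In one block, swaps form the Johnson graph $J(N,N/2)$. Its Laplacian has eigenvalues $i(N+1-i)$ for $0\le i\le N/2$, and the eigenvalue $0$ is simple [4]. Hence $K$ and $K\otimes\Pi$ both have spectral gap $N/(4T^2)$.

Independent flips propose each swap of the head with probability at least $1/(4T^2)$. They leave the head unchanged with probability at least $1/4$. The kernel of Algorithm 1 therefore dominates $(Z'/4)\,K\otimes\Pi$ off the diagonal. Comparing Dirichlet forms gives a spectral gap of at least $Z'N/(16T^2)$. ∎
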